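# A short proof of the learning bound for the weak rescaled pure greedy algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary, self-contained proof of the generalization error bound of Guo, Liu and Ye for regression by the weak rescaled pure greedy algorithm (WRPGA). The uniform deviation inequality and the Vapnik–Chervonenkis estimates behind the original proof are replaced by an inequality for two sample points and a count of the vertices of a grid. The hypotheses and leading constants are unchanged, and the other constants become explicit. We also show that the $K$-functional estimate stated with the bound is false as printed, and we prove its corrected form.

**Keywords:** Least squares regression; Rescaled pure greedy algorithm; Symmetrization; $K$-functional; Learning rate

## 1 Introduction

Greedy algorithms are attractive in supervised learning because they build a sparse estimator one term at a time and so avoid a search through all subsets of a large dictionary [1–3].

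Their approximation properties are well studied. The orthogonal greedy algorithm (OGA) and the relaxed greedy algorithm (RGA) approximate elements of the convex hull of a dictionary with error $\mathcal O(k^{-1/2})$ after $k$ steps [4], whereas the pure greedy algorithm does not [5]. Petrova [6] recovered this rate by rescaling the approximant after each pure greedy step. The WRPGA is the weak version of her algorithm.

In regression, Barron et al. [1] proved an oracle inequality for truncated OGA and RGA estimators, and Guo, Liu and Ye [3, Theorem 1] carried it over to the WRPGA. Both proofs quote two substantial results. One is the uniform deviation inequality of Lee et al. [2], see also [7, Theorem 11.4]. The other is the covering number bound [1, Lemma 3.3], which rests on Vapnik–Chervonenkis theory. Offset Rademacher complexities [8] offer an alternative to the first, but the analysis there uses contraction inequalities and takes covering numbers as an input. The bounds in [9, 10] concern different estimators, whose coefficients are penalized or constrained.

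We prove the oracle inequality of [3] without any of these tools. On a finite set, a function from a $k$-dimensional space can be moved to a vertex of a grid with almost no change in its truncation, and the vertices are easy to count. An inequality for two sample points then bounds the exponential moment at each vertex by one. Summing a geometric series finishes the statistical part of the proof.

Several ingredients are borrowed. Lemma 4.1 and the final assembly follow [1, 3, 4, 6], with the standard device of telescoping reciprocals in place of a case analysis. That only orthogonality and error reduction matter in such a lemma is the theme of [11]. Exchanging points with a second sample goes back to [12]. Its use with complexity penalties appears in [9, 13], and the absorption of fluctuations by a negative quadratic term is the idea of [8]. Moving to a vertex is the usual construction of a basic feasible solution in linear programming. Our contribution is to combine these ideas, in Lemmas 4.2 and 4.3, so that no result of empirical process theory is needed.

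Section 2 fixes the setting and Sect. 3 states the results. Section 4 contains the whole proof of the main theorem. Rates and consistency are deduced in Sect. 5.

## 2 Preliminaries

We recall the regression problem in Sect. 2.1 and the algorithm in Sect. 2.2.

### 2.1 Least squares regression

Let $\rho$ be a Borel probability measure on $Z=X\times[-B,B]$, where $X$ is a compact metric space and $B>0$. Write $\rho_X$ for its marginal on $X$ and $\|\cdot\|$ for the norm of $L^2_{\rho_X}(X)$. We fix a version of the regression function $f_\rho(x)=E(y\mid x)$ with $|f_\rho|\le B$.

The sample $\mathbf z=(z_i)_{i=1}^n$ consists of $n\ge2$ independent points $z_i=(x_i,y_i)$ with law $\rho$. We equip $\mathbb R^n$ with the Hilbert norm $\|u\|_n=(\frac1n\sum_iu_i^2)^{1/2}$. Inside this norm, $y$ stands for $(y_i)$ and a function $f$ stands for $(f(x_i))$. The generalization error and the empirical error are

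$$\mathcal E(f)=\int_Z(f(x)-y)^2\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\|y-f\|_n^2 .$$

Since $y-f_\rho(x)$ has conditional mean zero,

$$\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2. \tag{1}$$

### 2.2 Weak rescaled pure greedy algorithm

Let $\mathcal D$ be a nonempty subset of the closed unit ball of a real Hilbert space $\mathcal H$, and let $f\in\mathcal H$. Fix a weakness sequence $t_k\in(0,1]$ and put

$$\tau_k:=\sum_{i=1}^kt_i^2 .$$

**WRPGA$(\{t_k\},\mathcal D)$:**

*Step 0:* Set $f_0:=0$.

*Step $k$ $(k\ge1)$:* With $r_{k-1}:=f-f_{k-1}$, pick $\varphi_k\in\mathcal D$ so that $\lambda_k:=\langle r_{k-1},\varphi_k\rangle$ satisfies

$$|\lambda_k|\ge t_k\sup_{\varphi\in\mathcal D}|\langle r_{k-1},\varphi\rangle| . \tag{2}$$

Set $\hat f_k:=f_{k-1}+\lambda_k\varphi_k$ and $f_k:=s_k\hat f_k$, where $s_k:=\langle f,\hat f_k\rangle/\|\hat f_k\|_{\mathcal H}^2$, or $s_k:=0$ if $\hat f_k=0$.

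Thus $f_k$ is the orthogonal projection of $f$ onto the span of $\hat f_k$. Consequently,

$$\langle r_k,f_k\rangle=0,\qquad \|r_k\|_{\mathcal H}^2\le\|r_{k-1}-\lambda_k\varphi_k\|_{\mathcal H}^2\le\|r_{k-1}\|_{\mathcal H}^2-\lambda_k^2 . \tag{3}$$

## 3 Weak rescaled pure greedy learning

Now let $\mathcal D$ be a dictionary of measurable functions $g:X\to\mathbb R$ with $\|g\|=1$. Fix $a\ge1$ and a subset $\mathcal D_m\subset\mathcal D$ with $m\le n^a$ elements. Denote truncation by $Tu:=\min\{B,|u|\}\operatorname{sgn}(u)$. The weak rescaled pure greedy learning algorithm (WRPGLA) of [3] is as follows.

**WRPGLA:**

*Step 1:* Run the WRPGA on $y$ in the norm $\|\cdot\|_n$, using the normalized elements $g/\|g\|_n$, $g\in\mathcal D_m$. Such an element is read as $0$ if $\|g\|_n=0$. After $k$ steps the recursion gives a function $f_{\mathbf z,k}$ in

$$\Sigma_k:=\{c_1g_1+\dots+c_kg_k:\ c_j\in\mathbb R,\ g_j\in\mathcal D_m\}.$$

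*Step 2:* For a parameter $\kappa>0$, output $f_{\mathbf z}:=Tf_{\mathbf z,k^*}$, where

$$k^*\in\arg\min_{k\ge1}\Big\{\mathcal E_{\mathbf z}(Tf_{\mathbf z,k})+\kappa\frac{k\log n}{n}\Big\}. \tag{4}$$

The choices in (2) and (4) may be made by any measurable rule.

For $h\in\operatorname{Span}(\mathcal D_m)$, let $\|h\|_{\mathcal A_1(\mathcal D_m)}$ be the minimum of $\sum_g|c_g|$ over all representations $h=\sum_{g\in\mathcal D_m}c_gg$ in $L^2_{\rho_X}(X)$. The associated $K$-functional is

$$K_m(f,t):=\inf_{h\in\operatorname{Span}(\mathcal D_m)}\big\{\|f-h\|+t\|h\|_{\mathcal A_1(\mathcal D_m)}\big\}.$$

**Theorem 1** *Let $\kappa\ge\kappa_0:=64B^2(a+5)$. For every $k\ge1$ and every $h\in\operatorname{Span}(\mathcal D_m)$,*

$$E\big(\|f_{\mathbf z}-f_\rho\|^2\big)\le8\frac{\|h\|^2_{\mathcal A_1(\mathcal D_m)}}{\sum_{i=1}^kt_i^2}+2\|f_\rho-h\|^2+2\kappa\frac{k\log n}{n}. \tag{5}$$

*Consequently,*

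$$E\big(\|f_{\mathbf z}-f_\rho\|\big)\le\sqrt2\,K_m\big(f_\rho,2\tau_k^{-1/2}\big)+\Big(2\kappa\frac{k\log n}{n}\Big)^{1/2}. \tag{6}$$

*Remark 1* Inequality (5) is [3, (17)] with $C=2\kappa$. The constant in [3] also contains $2\kappa$, see (45) there. The theorem in [3] asserts that some $\kappa_0(B,a)$ exists, and its proof takes $2568B^4(a+5)$. Our value is smaller whenever $B\ge1/6$. This includes the range $B\ge1$ in which [7] states the deviation inequality that produces the number $2568$.

*Remark 2* The second estimate in [3, Theorem 1] is printed as

$$E\big(\|f_{\mathbf z}-f_\rho\|\big)\le2K\big(f_\rho,2\tau_k^{-1/2}\big)+C\frac{k\log n}{n}, \tag{7}$$

where $K$ is the $K$-functional of the whole dictionary $\mathcal D$. This statement is false. Its derivation in [3, (53)] drops a square root and enlarges the range of $h$. Two examples with $t_i\equiv1$ show that both corrections made in (6) are necessary.

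(a) Let $X$ be a single point, $\mathcal D=\mathcal D_m=\{\pm1\}$, $B=1$, and $y=\pm1$ with equal probabilities. Then $f_\rho=0$ and $f_{\mathbf z}$ is the sample mean. The left side of (7) is asymptotic to $(2/(\pi n))^{1/2}$, while for $k=1$ the right side is $C\log n/n$.

(b) Let $\rho_X$ be uniform on $\{0,1\}$ and $g_j=\sqrt2\,\mathbf 1_{\{j\}}$. Take $\mathcal D=\{\pm g_0,\pm g_1\}$, $\mathcal D_m=\{\pm g_0\}$, $B=\sqrt2$, and $y=g_1(x)$. Then $f_{\mathbf z}=0$, so the left side of (7) equals $1$. But $K(f_\rho,t)\le t$, so for $k=\lceil\sqrt n\,\rceil$ the right side tends to $0$, even if its last term is replaced by its square root.

## 4 Proofs of the main results

We need three lemmas. The first bounds the approximation error of the WRPGA.

**Lemma 4.1** *In the setting of Sect. 2.2, let $h=\sum_\varphi c_\varphi\varphi$ be a finite combination of elements of $\mathcal D$, and let $M=\sum_\varphi|c_\varphi|$. Then*

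$$\|f-f_k\|_{\mathcal H}^2\le\|f-h\|_{\mathcal H}^2+\frac{4M^2}{\tau_k},\qquad k\ge1 .$$

*Proof* Put $b_j:=\|r_j\|_{\mathcal H}^2-\|f-h\|_{\mathcal H}^2$. By (3), $b_{j-1}-b_j\ge\lambda_j^2$. There is nothing to prove if $b_k\le0$, so assume $b_0\ge\dots\ge b_k>0$. Expand the square of $f-h=r_{j-1}+(f_{j-1}-h)$ and use $r_{j-1}\perp f_{j-1}$ and (2). This gives

$$b_{j-1}=2\langle r_{j-1},h\rangle-\|f_{j-1}-h\|_{\mathcal H}^2\le\frac{2M|\lambda_j|}{t_j}.$$

Hence $M>0$, and for $1\le j\le k$,

$$\frac1{b_j}-\frac1{b_{j-1}}\ge\frac{\lambda_j^2}{b_{j-1}^2}\ge\frac{t_j^2}{4M^2}.$$

Summing over $j$ yields $1/b_k\ge\tau_k/(4M^2)$. □

The second lemma reduces $\Sigma_k$ to a finite set, although its coefficients are unbounded.

**Lemma 4.2** *Let $S\subset X$ have at most $2n$ points, and let $k\ge1$. There is a set $\mathcal V_k$ of at most $(2n(n+1)m)^k$ functions on $S$ such that each $f\in\Sigma_k$ satisfies $\max_S|Tf-Tv|\le2B/n$ for some $v\in\mathcal V_k$.*

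*Proof* The grid $G:=\{-B+2Bj/n:0\le j\le n\}$ cuts $\mathbb R$ into $n$ closed intervals and two closed half-lines. On each of these pieces, $T$ varies by at most $2B/n$.

Restricted to $S$, the set $\Sigma_k$ is a union of at most $m^k$ linear spaces $V\subset\mathbb R^S$ of dimension at most $k$. Given $f\in V$, choose for each $x\in S$ a piece $I_x$ containing $f(x)$. Among all $v\in V$ with $v(x)\in I_x$ for every $x\in S$, take one for which $A:=\{x\in S:v(x)\in G\}$ has the most elements. Then $\max_S|Tf-Tv|\le2B/n$.

No nonzero $w\in V$ vanishes on $A$. Otherwise, take $s\in\mathbb R$ of least modulus such that $v(x)+sw(x)\in G$ for some $x\notin A$. Every value of $v+sw$ would still lie in its piece, and $A$ would have grown.

So $v$ is determined within $V$ by its values on $A$. It is therefore the unique solution in $V$ of a system of $\dim V$ equations $v(x)=\gamma$ with $(x,\gamma)\in S\times G$. For each $V$ there are at most $(2n(n+1))^k$ such systems. □

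The third lemma compares the true error with the empirical one. Its proof uses nothing about the algorithm except that $f_{\mathbf z,k^*}\in\Sigma_{k^*}$.

**Lemma 4.3** *With $\kappa_0=64B^2(a+5)$,*

$$E\big(\|f_{\mathbf z}-f_\rho\|^2\big)\le2E\Big(\mathcal E_{\mathbf z}(f_{\mathbf z})-\mathcal E_{\mathbf z}(f_\rho)+\kappa_0\frac{k^*\log n}{n}\Big).$$

*Proof* Put $c:=128B^2$. For a function $f$ with $|f|\le B$ and points $z=(x,y)$, $z'=(x',y')$ of $Z$, define

$$\ell_f(z):=(f(x)-y)^2-(f_\rho(x)-y)^2,$$

$$\psi_f(z,z'):=2\ell_f(z')-2\ell_f(z)-\big(f(x')-f_\rho(x')\big)^2 .$$

We first prove the two-point inequality

$$\tfrac12\big(e^{\psi_f(z,z')/c}+e^{\psi_f(z',z)/c}\big)\le1 . \tag{8}$$

Let $d:=f(x)-f_\rho(x)$ and

$$q:=2\ell_f(z)-\tfrac12d^2=d\,\big(\tfrac32f(x)+\tfrac52f_\rho(x)-4y\big),$$

so that $|q|\le8B|d|$. Define $d'$ and $q'$ from $z'$ in the same way, and put $\sigma:=(d^2+d'^2)/2$. Then $\psi_f(z,z')=q'-q-\sigma$ and $(q'-q)^2\le2q^2+2q'^2\le2c\sigma$. The left side of (8) equals $e^{-\sigma/c}\cosh((q'-q)/c)$, which is at most $1$ because $\cosh u\le e^{u^2/2}$.

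Next let $\mathbf z'$ be an independent copy of $\mathbf z$, and set

$$W(f):=\frac1c\sum_{i=1}^n\psi_{Tf}(z_i,z_i'),\qquad\Phi:=\sup_{k\ge1}\ \sup_{f\in\Sigma_k}\big\{W(f)-(a+5)k\log n\big\}.$$

The variable $\Phi$ is bounded. It is measurable because rational coefficients give the same supremum. Take $k=k^*$ and $f=f_{\mathbf z,k^*}$, and integrate over $\mathbf z'$. By (1) and $c(a+5)=2\kappa_0$,

$$\frac cn\,E(\Phi\mid\mathbf z)\ge\|f_{\mathbf z}-f_\rho\|^2-2\Big(\mathcal E_{\mathbf z}(f_{\mathbf z})-\mathcal E_{\mathbf z}(f_\rho)+\kappa_0\frac{k^*\log n}{n}\Big).$$

It remains to show that $E(\Phi)\le0$.

Fix both samples and apply Lemma 4.2 to $S=\{x_1,x_1',\dots,x_n,x_n'\}$. The partial derivatives of $\psi_f(z,z')$ with respect to the values $f(x)$ and $f(x')$ are $4(y-f(x))$ and $2f(x')+2f_\rho(x')-4y'$. Both have modulus at most $8B$. Replacing $f\in\Sigma_k$ by its approximant $v\in\mathcal V_k$ therefore changes $W$ by at most $\frac nc\cdot16B\cdot\frac{2B}n=\frac14$. Hence

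$$e^{\Phi}\le e^{1/4}\sum_{k\ge1}n^{-(a+5)k}\sum_{v\in\mathcal V_k}e^{W(v)} . \tag{9}$$

Let $\operatorname{Av}$ denote the average over the $2^n$ ways of exchanging $z_i$ with $z_i'$ for some of the indices $i$. Exchanges do not alter $S$, so (9) holds for all of them with the same sets $\mathcal V_k$. For each $v$, the average $\operatorname{Av}e^{W(v)}$ is a product of $n$ factors of the form (8), so it is at most $1$. Since $m\le n^a$ and $n\ge2$,

$$\operatorname{Av}e^\Phi\le e^{1/4}\sum_{k\ge1}\Big(\frac{2(n+1)}{n^4}\Big)^k\le e^{1/4}\sum_{k\ge1}\Big(\frac38\Big)^k=\frac35e^{1/4}<1 .$$

Exchanges preserve the law of $(\mathbf z,\mathbf z')$. Thus $E(e^\Phi)=E(\operatorname{Av}e^\Phi)\le1$, and $E(\Phi)\le0$ by Jensen's inequality. □

*Proof of Theorem 1* Write $h=\sum_{g\in\mathcal D_m}c_gg$ with $\sum_g|c_g|=\|h\|_{\mathcal A_1(\mathcal D_m)}$. On the sample, $h$ is a combination of the elements $g/\|g\|_n$ whose coefficients have absolute sum $M_{\mathbf z}:=\sum_g|c_g|\,\|g\|_n$. By the Cauchy–Schwarz inequality and $E(\|g\|_n^2)=1$,

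$$E(M_{\mathbf z}^2)\le\Big(\sum_g|c_g|\Big)\sum_g|c_g|\,E(\|g\|_n^2)=\|h\|_{\mathcal A_1(\mathcal D_m)}^2 . \tag{10}$$

Truncation does not increase $\mathcal E_{\mathbf z}$, because $|y_i|\le B$. So $\kappa\ge\kappa_0$, (4) and Lemma 4.1 give

$$\mathcal E_{\mathbf z}(f_{\mathbf z})+\kappa_0\frac{k^*\log n}n\le\mathcal E_{\mathbf z}(f_{\mathbf z,k})+\kappa\frac{k\log n}n\le\mathcal E_{\mathbf z}(h)+\frac{4M_{\mathbf z}^2}{\tau_k}+\kappa\frac{k\log n}n .$$

Insert this into Lemma 4.3. By (1), $E(\mathcal E_{\mathbf z}(h)-\mathcal E_{\mathbf z}(f_\rho))=\|f_\rho-h\|^2$, and together with (10) this proves (5).

Taking square roots in (5) and using Jensen's inequality, we get

$$E\big(\|f_{\mathbf z}-f_\rho\|\big)\le\sqrt2\Big(\|f_\rho-h\|+2\tau_k^{-1/2}\|h\|_{\mathcal A_1(\mathcal D_m)}\Big)+\Big(2\kappa\frac{k\log n}n\Big)^{1/2}.$$

The infimum over $h\in\operatorname{Span}(\mathcal D_m)$ gives (6). □

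## 5 Convergence rate and universal consistency

The rates and the consistency theorem in [3] depend only on (5), so the failure of (7) does not affect them. We include the deductions, which follow [1, 3]. Let $\mathcal D_1\subset\mathcal D_2\subset\cdots\subset\mathcal D$ with $\#\mathcal D_j=j$. We take $m=\lfloor n^a\rfloor$ and fix $\kappa\ge\kappa_0$.

For $r>0$, let $\|f\|_{\mathcal A_{1,r}}$ be the least $M$ such that, for every $j$, some $h\in\operatorname{Span}(\mathcal D_j)$ satisfies

$$\|h\|_{\mathcal A_1(\mathcal D_j)}\le M,\qquad\|f-h\|\le Mj^{-r}.$$

For $1\le p<2$, put $\theta:=2/p-1$. When $p>1$, let $\|f\|_{\mathcal B_{p,r}}$ be the least $M$ such that

$$\inf_{\tilde f}\big\{\|f-\tilde f\|+t\|\tilde f\|_{\mathcal A_{1,r}}\big\}\le Mt^\theta\quad\text{for all }t>0 .$$

The spaces $\mathcal A_{1,r}$ and $\mathcal B_{p,r}$ consist of the functions for which these quantities are finite. Setting $\mathcal B_{1,r}:=\mathcal A_{1,r}$ lets us treat both prior assumptions of [3] together.

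**Corollary 5.1** *Suppose that $t_i=t_0$ for all $i$, and that $f_\rho\in\mathcal B_{p,r}$ with $1\le p<2$ and $r\ge\frac1{2a}$. Then*

$$E\big(\|f_{\mathbf z}-f_\rho\|^2\big)\le(12+4\kappa)\,t_0^{-p}\big(1+\|f_\rho\|_{\mathcal B_{p,r}}\big)^p\Big(\frac n{\log n}\Big)^{-1+p/2}.$$

*Proof* Put $L:=1+\|f_\rho\|_{\mathcal B_{p,r}}$ and let $1\le k\le n$. Choose $\tilde f$ with

$$\|f_\rho-\tilde f\|+k^{-1/2}\|\tilde f\|_{\mathcal A_{1,r}}\le Lk^{-\theta/2},$$

taking $\tilde f=f_\rho$ if $p=1$. Let $h\in\operatorname{Span}(\mathcal D_m)$ approximate $\tilde f$ as in the definition of $\mathcal A_{1,r}$. Since $m\ge n^a/2$, we have $m^{-r}\le(2/k)^{1/2}$. Therefore

$$k^{-1/2}\|h\|_{\mathcal A_1(\mathcal D_m)}\le Lk^{-\theta/2},\qquad\|f_\rho-h\|\le\sqrt2\,Lk^{-\theta/2},$$

and (5) gives

$$E\big(\|f_{\mathbf z}-f_\rho\|^2\big)\le12L^2t_0^{-2}k^{-\theta}+2\kappa\frac{k\log n}n .$$

This also holds for $k>n$, because the left side never exceeds $4B^2$. Take $k=\lceil u\rceil$ with $u:=(L^2t_0^{-2}n/\log n)^{p/2}\ge1$. The right side is then at most $(12+4\kappa)u\log n/n$, as claimed. □

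We finish with universal consistency.

**Theorem 2** *If $\bigcup_j\mathcal D_j$ spans a dense subspace of $L^2_{\rho_X}(X)$ and $\sum_it_i^2=\infty$, then $E(\|f_{\mathbf z}-f_\rho\|^2)\to0$ as $n\to\infty$.*

*Proof* Fix $k$, $j$ and $h\in\operatorname{Span}(\mathcal D_j)$. By (5),

$$\limsup_{n\to\infty}E\big(\|f_{\mathbf z}-f_\rho\|^2\big)\le\frac{8\|h\|_{\mathcal A_1(\mathcal D_j)}^2}{\tau_k}+2\|f_\rho-h\|^2 .$$

Let $k\to\infty$, and then let $h$ tend to $f_\rho$. □

*Remark 3* The WRPGA entered the proofs only through (2), (3) and the inclusion $f_{\mathbf z,k}\in\Sigma_k$. The weak OGA has the same three properties, so Sect. 4 proves Theorem 1 for it as well. With $t_i\equiv1$, this is the oracle inequality for the OGA in [1].
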